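# Computational Limits of Multi-Frequency Phase Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-frequency phase synchronization, $n$ unknown phases are compared pairwise in Gaussian channels of frequencies $k=1,\dots,k_{\max}$, with signal-to-noise ratio $\lambda_k$ in channel $k$. We show that, for polynomially many channels, efficient detection is governed by the curve $\lambda_*(k)=\min\{k^{-1/4},\sqrt{n/k}\}$. A nonincreasing profile that exceeds this curve by a logarithmic factor at some frequency can be detected in polynomial time. For every profile that stays a factor $n^{\epsilon}$ below it, we give an average-case reduction from the partite hypergraph planted clique problem. The standard conjecture for that problem then rules out both efficient detection and efficient recovery. When $\lambda_k\propto k^{-\alpha}$ with $1/4\le\alpha<1/2$, this also determines the recovery threshold up to $n^{o(1)}$, and places it polynomially above the statistical threshold. For equal noise levels, the detection result extends to compact groups and needs only planted clique in graphs.

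## 1. Introduction

*Phase synchronization* (Singer, 2011) asks for angles $\theta_1,\dots,\theta_n\in\mathbb R/\mathbb Z$, given noisy measurements of their differences. Write $e(x)=\exp(2\pi\iota x)$ and $z_i=e(\theta_i)$. In the multi-frequency Gaussian model the angles are independent and uniform, and one observes

$$
Y^{(k)}_{ij}=\frac{\lambda_k}{\sqrt n}\,e\big(k(\theta_i-\theta_j)\big)+Z^{(k)}_{ij},\qquad i<j,\quad 1\le k\le k_{\max}. \tag{1}
$$

The $Z^{(k)}_{ij}$ are independent standard complex Gaussians. We call $(\lambda_k)$ the *profile*. A leading eigenvector of channel $k$ becomes informative at the *spectral threshold* $\lambda_k=1$.

Gao and Zhao (2019) proposed to maximize the joint objective

$$
\operatorname{Re}\sum_{k}\sum_{i<j}Y^{(k)}_{ij}\,e\big(-k(\phi_i-\phi_j)\big) \tag{2}
$$

over the angles $\phi_i$. Their algorithm PPE-SPC has two ingredients: leading eigenvectors of individual channels, and harmonic retrieval on individual edges. With many channels, their experiments showed recovery below the spectral threshold. This raises the question of how much any efficient algorithm can gain from additional frequencies.

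The existing negative answers concern $n^{o(1)}$ channels, and they either restrict the algorithm or assume a form of the low-degree conjecture. We treat polynomially many channels and all polynomial-time algorithms, by reduction from planted clique. The answer is expressed by the *critical curve*

$$
\lambda_*(k)=\min\big\{k^{-1/4},\ \sqrt{n/k}\big\}. \tag{3}
$$

- **Detection.** Up to a factor $n^{o(1)}$, a nonincreasing profile can be distinguished efficiently from pure noise exactly when it reaches (3) at some frequency. With unlimited time it only has to reach $k^{-1/2}$.
- **Recovery.** Let $\lambda_k=\lambda k^{-\alpha}$ with $1/4\le\alpha<1/2$. Up to $n^{o(1)}$, efficient recovery is possible exactly when one channel suffices for an eigenvector or one edge suffices for harmonic retrieval. The same holds for equal noise levels once $k_{\max}\ge n^2$.

For example, take $\alpha=1/4$ and $k_{\max}=n^2$. Exhaustive search recovers the phases at $\lambda=n^{-1/2+\epsilon}$, while no efficient algorithm obtains positive correlation even at $\lambda=n^{-\epsilon}$.

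All hardness statements are conditional on Assumption 1 below. For $\alpha<1/4$ and $k_{\max}\ll n^2$, our result is tight for detection but gives only a lower bound for recovery.

**Motivation.** Consider a hidden clique with one vertex in each of about $m$ parts of size $m$. Let each angle be a random function of $r$ clique vertices. To produce an entry of (1), we can sum over the $m^{2r}$ candidates for the two angles, weighting each candidate by the hyperedge that tests it.

Two constraints arise. The noise in this sum permits a signal-to-noise ratio $\lambda$ only if $m^{2r}\lesssim n/\lambda^2$. The clique supplies signal energy about $m^{2r}$, and $K$ channels need $nK\lambda^2$. These constraints are compatible when $\lambda\lesssim K^{-1/4}$, and at equality they force $m^{2r}\approx n\sqrt K$.

Different frequency bands therefore need different values of $r$, although they must share the same angles. The way out is that low frequencies depend mostly on the leading digits of an angle. We let each further digit read one more clique vertex, and draw the resulting correction from a tensor of higher order.

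**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for Euclidean and operator norms. Set $\mathrm{Corr}(\hat z,z)=|\hat z^*z|/(\|\hat z\|\|z\|)$. The law of (1) is $P_\lambda$, and $Q$ is the law of pure noise. Constants in $O(\cdot)$ and $\lesssim$ may depend on fixed exponents.

The *advantage* of a test is the difference between its acceptance probabilities under the two laws. Detection is *feasible* if some test has advantage tending to $1$, and *infeasible* if every test has advantage tending to $0$. For recovery, replace the advantage by $\mathbb E\,\mathrm{Corr}$. *Efficient* refers to sequences of randomized algorithms that know the profile and run in time $n^{O(1)}$. As is customary, reductions use real arithmetic and sampling from explicit densities; see Ma and Wu (2015) for discretization. Diagonal entries carry no information about the angles and are not observed.

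## 2. Related Work

**Synchronization in multiple frequency channels.** Perry et al. (2016) showed that exhaustive search beats the spectral threshold over large finite groups. Perry et al. (2018) used approximate message passing to predict that efficient algorithms cannot do so with a bounded number of channels. Kireeva, Bandeira and Kunisky (2024) proved the corresponding low-degree bound for detection, and Kunisky (2025) raised the degree for cyclic groups.

Li (2026a; see also 2026b) obtained hardness of recovery for $\lambda<1$ and $n^{o(1)}$ channels, assuming a low-degree conjecture. Li also observed that Frobenius norms detect the signal at any constant $\lambda$ when the number of channels diverges. We use this test in Lemma 5. The number of channels needed to beat the spectral threshold is posed as a problem there and by Bandeira et al. (2025).

Those lower bounds reach the constant $1$, whereas ours identify exponents. Ours cover polynomially many channels, and make no assumption about which algorithms are optimal for (1). The latter matters because the low-degree heuristic has known exceptions (Zadik et al., 2022; Buhai et al., 2025). We know of no earlier average-case reduction that establishes a statistical-computational gap for (1).

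**Average-case reductions.** Converting edges to Gaussians and cloning them are standard steps (Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018). Applying a bounded linear map and then restoring white noise is the dense Bernoulli rotation of Brennan and Bresler (2020), who also formulate the partite conjecture we use. Encoding a label by random functions of it resembles the long code in hardness of approximation (Khot et al., 2007). The new element is the multiscale linear map of Section 3.2, together with its norm bound.

## 3. Algorithm

The input is an $s$-uniform hypergraph on $[2\kappa]\times[m]$, regarded as $2\kappa$ parts of size $m$. Under the *null* law, hyperedges are present independently with probability $1/2$. Under the *planted* law, we also choose $v\in[m]^{2\kappa}$ uniformly and insert every $s$-subset of $\{(p,v_p):p\in[2\kappa]\}$.

Fix $\epsilon>0$ and $\beta\ge1$. The target profile satisfies

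$$
k_{\max}\le n^\beta,\qquad 0\le\lambda_k\le n^{-\epsilon}\lambda_*(k)\quad\text{for all }k. \tag{4}
$$

Put $\lambda_k=0$ for $k>k_{\max}$, and choose

$$
r=\lceil 3/\epsilon\rceil,\quad L=\lceil\beta r/2\rceil,\quad s=2(r+L),\quad m=\lceil n^{1/(2r)}\rceil,\quad \kappa=\lceil m^{1-1/s}\rceil,\quad K_\ell=m^{4\ell}.
$$

Then $r,L,s$ are constants, and

$$
n\le m^{2r}\lesssim n,\qquad K_L\ge k_{\max},\qquad (m/\kappa)^s\le m,\qquad n^{-\epsilon}\lesssim m^{-6}. \tag{5}
$$

### 3.1 Stage One: Gaussian Tensors of Every Order

For each $1\le t\le s$ and each tuple $J=(p_1,\dots,p_t)\in[\kappa]^t$, with repetitions allowed, this stage produces an array $X_J$ indexed by $[m]^t$. In the planted case, up to negligible error,

$$
X_J(a)=\mu\,\mathbf 1\{a=v_J\}+Z_J(a),\qquad \mu=\frac{c_s(\kappa/m)^{s/2}}{\log n}. \tag{6}
$$

Here $v_J=(v_{p_1},\dots,v_{p_t})$, the constant $c_s>0$ depends only on $s$, and the $Z_J(a)$ are independent standard complex Gaussians. In the null case only the noise remains. The lower orders are obtained by summing over vertices in the last $\kappa$ parts. Details are in Appendix A.1.

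### 3.2 Stage Two: Multiscale Synthesis

**Step 1.** *Assignment of parts.* Let $I_\ell(i)\in[\kappa]^{r+\ell}$ list the first $r+\ell$ base-$\kappa$ digits of $i$, least significant first and each increased by one. At most $\nu_\ell=\lceil n/\kappa^{r+\ell}\rceil$ nodes share a value of $I_\ell$.

**Step 2.** *Random digits.* Write $a\in[m]^{r+\ell}$ as $(a_0,a_1,\dots,a_\ell)$, with $a_0\in[m]^r$ and $a_t\in[m]$ for $t\ge1$. For $i\in[n]$ and $0\le t\le L$, draw independent uniform numbers $\xi_{i,t}(a_t)\in[0,1)$. The candidate angles at level $\ell$ are

$$
\vartheta_{i,\ell}(a)=\xi_{i,0}(a_0)+\sum_{t=1}^{\ell}\frac{\xi_{i,t}(a_t)}{K_{t-1}}.
$$

**Step 3.** *Telescoping.* Set $\Phi_0=0$ and, for $\ell\in[L]$,

$$
\Phi_\ell(i,j,k;a,b)=\frac{\lambda_k}{\sqrt n}\,\mathbf 1\{k\le K_\ell\}\,e\big(k(\vartheta_{i,\ell}(a)-\vartheta_{j,\ell}(b))\big).
$$

Surplus coordinates of $a$ and $b$ are ignored. Define the linear map $T=\sum_{\ell=1}^LT_\ell$ by

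$$
(T_\ell X)^{(k)}_{ij}=\sum_{a,b\in[m]^{r+\ell}}(\Phi_\ell-\Phi_{\ell-1})(i,j,k;a,b)\;X_{(I_\ell(i),I_\ell(j))}(a,b). \tag{7}
$$

> **Algorithm 1: Multiscale Synthesis**
>
> **Input:** a hypergraph on $[2\kappa]\times[m]$ and a profile satisfying (4).
>
> 1. Compute the arrays $X=(X_J)$ of Stage One.
> 2. Draw the tables $\xi$, form $T$, and draw $Z'\sim Q$.
> 3. If $\|T\|>\mu/2$, output $Z'$.
> 4. Otherwise output $Y=\mu^{-1}TX+(I-\mu^{-2}TT^*)^{1/2}Z'$.

Every object here has dimension $n^{O(1)}$, so the algorithm is efficient.

## 4. Analysis

We use the partite planted clique conjecture for graphs and hypergraphs, called $k$-PC and $k$-HPC$^s$ by Brennan and Bresler (2020).

**Assumption 1.** Fix $s\ge2$. If $m=n^{\Theta(1)}$ and $\kappa=o(m)$, every efficient test between the null and planted hypergraph laws has advantage tending to zero.

The condition $\kappa=o(m)$ says that the clique is smaller than the square root of the number of vertices. Our main theorem needs only the case $\kappa\approx m^{1-1/s}$. The lemmas and Theorem 1 are unconditional.

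**Lemma 1.** *Fix $s$, and let $s\le\kappa\le m\le n^{O(1)}$. Stage One can be implemented efficiently. Under the null law, its output consists of independent standard complex Gaussians. Under the planted law, conditionally on $v$, its output is within total variation $n^{-\omega(1)}$ of (6).*

The main task is to show that $\|T\|\le\mu/2$. The tables $\xi_{i,0}$ act by random unitaries, one for each endpoint of an edge. The next lemma controls their effect.

**Lemma 2.** *Let $S\succeq0$ have dimension $n^{O(1)}$. Let $U_1,\dots,U_M$ be copies of a random unitary $U$, and $V_1,\dots,V_M$ copies of a random unitary $V$, all independent. Suppose that every value of $U$ commutes with every value of $V$. Put $\mathcal PS=\mathbb E\,USU^*$ and $\mathcal P'S=\mathbb E\,VSV^*$. With probability $1-n^{-\omega(1)}$,*

$$
\Big\|\sum_{a,b=1}^MU_aV_bSV_b^*U_a^*\Big\|\lesssim\log^4n\,\Big(M^2\|\mathcal P'\mathcal PS\|+M\|\mathcal PS\|+M\|\mathcal P'S\|+\|S\|\Big).
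$$

For the remaining digits, we need their differences to be well spread on the circle. Given $i\ne j$, write $d_t=\xi_{i,t}(a_t)-\xi_{j,t}(b_t)$. Let $E_{ij\ell}$ be the matrix with rows $k\in[K_\ell]$, columns $(a_t,b_t)_{1\le t<\ell}$, and entries $e\big(k\sum_{t=1}^{\ell-1}d_t/K_{t-1}\big)$.

**Lemma 3.** *With probability $1-O(1/n)$, we have $\|E_{ij\ell}\|^2\lesssim K_\ell$ for all $i\ne j$ and $\ell\in[L]$.*

Together these estimates give the required bound at every scale.

**Lemma 4.** *Under (4), $\|T\|\le\mu/2$ with probability $1-O(1/n)$.*

**Theorem 1.** *Under (4), Algorithm 1 maps the null hypergraph law to $Q$ and the planted hypergraph law to $P_\lambda$, each within total variation $O(1/n)$.*

To see that the reduction is tight, we compare it with elementary procedures.

**Lemma 5.** *Let $K\le k_{\max}\le n^\beta$, and suppose that $\lambda_1,\dots,\lambda_K\ge\lambda$.*

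*(a) If $\lambda^4K\to\infty$, efficient detection is feasible.*

*(b) If $\lambda^2K/(n\log n)\to\infty$, efficient detection and recovery are feasible by harmonic retrieval on single edges.*

*(c) If $\lambda_1\to\infty$, efficient recovery is feasible by a leading eigenvector.*

*(d) If $\lambda^2K/\log n\to\infty$, detection and recovery are feasible by exhaustive search.*

*(e) If $\sum_k\lambda_k^2\to0$, detection is infeasible at any computational cost.*

The last lemma transfers lower bounds from detection to recovery.

**Lemma 6.** *Suppose that detection is infeasible for the profile obtained by replacing $\lambda_1$ with $(\lambda_1^2+n^{-2/3})^{1/2}$. Then recovery is infeasible for the original profile. The same implication holds for efficient algorithms.*

**Theorem 2.** *Let $k_{\max}\le n^\beta$ and $\Lambda=\max_k\lambda_k/\lambda_*(k)$.*

1. *If $\Lambda\le n^{-\epsilon}$ for a fixed $\epsilon>0$, then under Assumption 1 both efficient detection and efficient recovery are infeasible.*
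2. *If $\Lambda\ge\log n$ and the profile is nonincreasing, efficient detection is feasible.*

For power-law profiles this yields a phase diagram. Call $\tau$ a *threshold* for a task if, for every fixed $\epsilon>0$, the task is feasible at $\lambda\ge n^\epsilon\tau$ and infeasible at $\lambda\le n^{-\epsilon}\tau$.

**Corollary 1.** *Fix $\beta>0$ and $0\le\alpha<1/2$. Let $k_{\max}=K=\lceil n^\beta\rceil$ and $\lambda_k=\lambda k^{-\alpha}$. The thresholds are as follows, with the last two rows conditional on Assumption 1.*

| Task | Threshold |
|---|---|
| Detection or recovery, unlimited time | $K^{\alpha-1/2}$ |
| Efficient detection | $\min\{1,\ K^{\alpha-1/4},\ \sqrt n\,K^{\alpha-1/2}\}$ |
| Efficient recovery, if $\alpha\ge1/4$ or $\beta\ge2$ | $\min\{1,\ \sqrt n\,K^{\alpha-1/2}\}$ |

For every such $\alpha$ and $\beta$, the statistical and computational thresholds differ by a power of $n$. When $\alpha\ge1/4$, an efficient algorithm improves on the spectral threshold by a power of $n$ if and only if $\beta>1/(1-2\alpha)$. By that point, a single edge already reveals its own offset.

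## 5. Extension to General Synchronization

With equal signal-to-noise ratios, one scale is enough. This has three benefits: graphs replace hypergraphs, the loss becomes polylogarithmic, and the geometry of the circle is no longer needed.

Let $\mathcal G$ be a compact group, possibly depending on $n$. Let $\Psi$ be a set of pairwise inequivalent nontrivial irreducible unitary representations, with dimensions $d_\rho$ and $K=\sum_{\rho\in\Psi}d_\rho^2\le n^{O(1)}$. Suppose that $(\rho(g))_{\rho\in\Psi}$ can be sampled efficiently for Haar-distributed $g$. For independent Haar elements $g_1,\dots,g_n$, the observations are

$$
Y^\rho_{ij}=\lambda\sqrt{d_\rho/n}\;\rho(g_ig_j^{-1})+Z^\rho_{ij},\qquad i<j,\quad\rho\in\Psi, \tag{8}
$$

where all noise entries are independent standard complex Gaussians.

**Theorem 3.** *Suppose that Assumption 1 holds for $s=2$. In model (8), efficient detection is infeasible if $\lambda\le\lambda_*(K)/\log^6n$. It is feasible if $\lambda K^{1/4}\to\infty$.*

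Thus for $K\le n^2$, the efficient detection threshold is $K^{-1/4}$ up to logarithms, whatever the group and the representations.

On the circle with frequencies $1,\dots,K$ and $K\le n$, Lemma 6 also rules out efficient recovery at $\lambda\le K^{-1/4}/(2\log^6n)$. By Lemma 5(d), a statistical-computational gap for recovery therefore appears with polylogarithmically many channels, assuming only the conjecture for graphs.

## 6. Conclusion

Under the partite planted clique conjecture, the curve (3) separates easy from hard detection for every nonincreasing profile of polynomial bandwidth, up to $n^{o(1)}$. For power laws with $1/4\le\alpha<1/2$ it also determines the recovery threshold. There, eigenvectors and entrywise harmonic retrieval, the two ingredients of PPE-SPC, account between them for the optimal exponent.

Three questions remain open here. The first is recovery for $\alpha<1/4$ and $k_{\max}\ll n^2$, which includes the setting of Gao and Zhao's Gaussian experiments. Lemma 5(a) shows that indistinguishability from pure noise cannot give a better exponent in that range. The second is to remove the factor $n^\epsilon$ and reach the constant in the spectral threshold. The third is to find a reduction for the random corruption model.

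## A. Technical Proofs

We repeatedly use two operations on a Gaussian variable with unit variance. Mixing it with fresh noise multiplies its mean by any chosen factor in $[0,1]$. Appending $q-1$ fresh Gaussians and applying an orthogonal matrix with constant first column gives $q$ independent copies, each with the mean divided by $\sqrt q$.

### A.1 Proof of Lemma 1

Let $f_0$ and $f_1$ be the densities of $N(0,1)$ and $N(\mu_0,1)$, where $\mu_0=1/\log n$. We have $f_1\le\frac32f_0$ on the set $\{x\le\log(3/2)\log n\}$, whose complement has $f_1$-mass $n^{-\omega(1)}$. Let $\tilde f$ be $f_1$ conditioned on this set. Then $\tilde f\le2f_0$ for large $n$.

Replace each present hyperedge by a sample from $\tilde f$, and each absent one by a sample from $2f_0-\tilde f$. Given $v$, the results are independent. They are exactly $N(0,1)$ outside the clique, and within $n^{-\omega(1)}$ of $N(\mu_0,1)$ inside it. There are polynomially many hyperedges, so the total error is $n^{-\omega(1)}$.

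Let $A\subseteq[\kappa]$ have size $1\le t\le s$, and let $a\in[m]^A$. Consider the hyperedges formed by the vertices $(p,a_p)$ for $p\in A$, together with $s-t$ vertices from distinct parts among the last $\kappa$. Sum their variables and normalize to unit variance.

There are $\binom{\kappa}{s-t}m^{s-t}$ summands. If $a=v_A$, exactly $\binom{\kappa}{s-t}$ of them lie in the clique, and otherwise none does. The mean in the first case is

$$
\mu_0\Big(\tbinom{\kappa}{s-t}\big/m^{s-t}\Big)^{1/2}\ge\mu_0\,s^{-s/2}(\kappa/m)^{s/2}.
$$

Different pairs $(A,a)$ use disjoint sets of hyperedges.

Each $A$ is the underlying set of at most $q=s^{s+1}$ tuples $J$. Make $q$ independent copies of the array for $A$, and give one to each such $J$. Fill with fresh noise those entries of $X_J$ whose index assigns different labels to the same part.

Finally, lower all nonzero means to a common value, and replace each variable $x$ by $(x+\iota x')/\sqrt2$ with a fresh standard normal $x'$. This gives (6) with $c_s=s^{-s/2}/\sqrt{2q}$. ∎

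### A.2 Proof of Lemma 2

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. If $B_a$ are independent $N\times N$ matrices with $0\preceq B_a\preceq RI$, and $\tau>0$, then

$$
\Big\|\sum_aB_a\Big\|\le8\Big\|\sum_a\mathbb EB_a\Big\|+\tau R
$$

with probability at least $1-N\exp(-\tau)$. Take $\tau=\log^2n$.

Put $S_1=\sum_bV_bSV_b^*$. Commutation gives $\mathcal PS_1=\sum_bV_b(\mathcal PS)V_b^*$. Two applications of the inequality yield

$$
\|S_1\|\le8M\|\mathcal P'S\|+\tau\|S\|,\qquad
\|\mathcal PS_1\|\le8M\|\mathcal P'\mathcal PS\|+\tau\|\mathcal PS\|.
$$

Conditionally on the $V_b$, a third application gives

$$
\Big\|\sum_aU_aS_1U_a^*\Big\|\le8M\|\mathcal PS_1\|+\tau\|S_1\|.
$$

Substituting the first two bounds proves the lemma. ∎

### A.3 Proof of Lemma 3

*One digit.* Put $h=3r+3$. We claim that, with probability $1-O(1/n)$, the following holds for all $i\ne j$ and $t\in[L]$: every real interval of length $m^{-4}$ contains $\xi_{i,t}(a)-\xi_{j,t}(b)$ for fewer than $h^2$ pairs $(a,b)\in[m]^2$.

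View these pairs as the edges of a bipartite graph. A component with $x$ left and $y$ right vertices has at most $xy\le(x+y-1)^2$ edges. Hence a graph with at least $h^2$ edges contains a forest with $h$ edges.

Fix such a forest and an interval of length $2m^{-4}$. Exposing the table entries outward from the roots shows that all $h$ differences lie in the interval with probability at most $(2m^{-4})^h$. There are at most $m^{2h}$ forests. A fixed family of $O(m^4)$ such intervals contains every subinterval of $[-1,1]$ of length at most $m^{-4}$. The claim therefore fails with probability $O(n^2m^4m^{-2h})=O(1/n)$, by (5).

*All digits.* Assume the claim. Fix $i,j,\ell$ and a point $y$ on the circle. We count the columns for which

$$
x=\sum_{t=1}^{\ell-1}d_t/K_{t-1}
$$

is within $1/K_\ell$ of $y$ modulo $1$. Since $|x|<2$, there are at most six relevant real representatives of $y$. Fix one of them, and fix the pairs $(a_u,b_u)$ for $u<t$.

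The terms after the $t$-th have total magnitude at most $2/K_t$, and $1/K_\ell\le1/K_t$. Thus $d_t$ is confined to an interval of length $6K_{t-1}/K_t=6m^{-4}$. This leaves at most $6h^2$ choices for $(a_t,b_t)$. The number of columns is therefore at most the constant $R=6(6h^2)^L$.

Greedy coloring now splits the columns into $R$ classes, within each of which the points $x$ are $1/K_\ell$-separated modulo $1$. The large sieve inequality (Montgomery and Vaughan, 1973) states that, for $\delta$-separated points $x_u$ on the circle,

$$
\sum_u\Big|\sum_{k=1}^Kc_k\,e(kx_u)\Big|^2\le(K+\delta^{-1})\sum_{k=1}^K|c_k|^2.
$$

Summing over the classes gives $\|E_{ij\ell}\|^2\le2RK_\ell$. ∎

### A.4 Proof of Lemma 4

Condition on the tables $\xi_{i,t}$ with $t\ge1$, and assume the conclusion of Lemma 3. Fix $\ell$, and write $\nu=\nu_\ell$ and $M=m^r$.

*Separating the endpoints.* The map $T_\ell$ is block diagonal, with one block for each value of $(I_\ell(i),I_\ell(j))$. If $i<j$, some binary digit is $0$ in $i$ and $1$ in $j$. The rows of a block are therefore covered by $O(\log n)$ sets of the form $A\times B\times[K_\ell]$, where $A$ and $B$ are disjoint sets of at most $\nu$ nodes.

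Let $F$ be the matrix defined by (7) on one such set of rows. The squared norm of a block is at most the sum of the corresponding $\|F\|^2$, so it suffices to bound each $F$.

*Factoring the entries.* The entry of $F$ in row $(i,j,k)$ and column $(a,b)$ is

$$
e\big(k\xi_{i,0}(a_0)\big)\;e\big(-k\xi_{j,0}(b_0)\big)\;w_k(d_\ell)\;e\Big(k\sum_{t=1}^{\ell-1}\frac{d_t}{K_{t-1}}\Big), \tag{9}
$$

where

$$
w_k(d)=\frac{\lambda_k}{\sqrt n}\Big[e\big(kd/K_{\ell-1}\big)-\mathbf 1\{\ell>1,\ k\le K_{\ell-1}\}\Big].
$$

If the indicator is $1$, the bracket has modulus at most $2\pi k/K_{\ell-1}$, and $k\lambda_*(k)$ is nondecreasing. If it is $0$, then $k\ge K_{\ell-1}$, and $\lambda_*$ is nonincreasing. In both cases,

$$
|w_k(d_\ell)|\le w:=2\pi n^{-\epsilon}\lambda_*(K_{\ell-1})/\sqrt n. \tag{10}
$$

Let $C$ be the matrix formed by the last two factors of (9), with rows $(i,j,k)$ and the $m^{2\ell}$ columns $(a_t,b_t)_{1\le t\le\ell}$. Put $S=CC^*$. Let $U_{a_0}$ and $V_{b_0}$ be the diagonal unitaries formed by the first and second factors. Then

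$$
FF^*=\sum_{a_0,b_0}U_{a_0}V_{b_0}SV_{b_0}^*U_{a_0}^*.
$$

These unitaries are independent because $A$ and $B$ are disjoint, so Lemma 2 applies.

*The four norms.* All frequencies are nonzero. Hence $\mathcal P$ keeps an entry of $S$ exactly when its row and column have the same $(i,k)$, and sets the others to zero. Likewise $\mathcal P'$ keeps the entries with the same $(j,k)$.

The diagonal entries of $S$ are at most $w^2m^{2\ell}$. Bounding each positive semidefinite block by its trace gives

$$
\|\mathcal P'\mathcal PS\|\le w^2m^{2\ell},\qquad
\|\mathcal PS\|,\ \|\mathcal P'S\|\le\nu w^2m^{2\ell}.
$$

For fixed $(i,j)$ and $(a_\ell,b_\ell)$, the corresponding submatrix of $C$ is $\operatorname{diag}_k(w_k(d_\ell))\,E_{ij\ell}$. There are at most $\nu^2m^2$ such submatrices, so Lemma 3 gives

$$
\|S\|\lesssim\nu^2m^2w^2K_\ell.
$$

Since $M\nu\le M^2+\nu^2$ and $m^{2\ell}\le K_\ell$, Lemma 2 yields

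$$
\|F\|^2\lesssim w^2\big(M^2m^{2\ell}+\nu^2m^2K_\ell\big)\log^4n. \tag{11}
$$

*Substituting the parameters.* By (5) and (10),

$$
M^2\lesssim n,\qquad
\nu^2\lesssim1+nm^{1-2\ell},\qquad
w^2\lesssim n^{-2\epsilon}\min\big\{m^{2-2\ell}/n,\ m^{4-4\ell}\big\}.
$$

Use the second bound on $w^2$ for the term $1$ in $\nu^2$, and the first bound for the other terms. Then (11) becomes

$$
\|F\|^2\lesssim n^{-2\epsilon}(m^2+m^6+m^5)\log^4n.
$$

There are polynomially many matrices $F$ and a bounded number of levels. A union bound gives $\|T\|^2\lesssim m^{-6}\log^5n$. On the other hand, (5) and (6) give $\mu^2\gtrsim1/(m\log^2n)$. Hence $\|T\|\le\mu/2$ for large $n$. ∎

### A.5 Proof of Theorem 1

By Lemma 1, we may assume that Stage One has its ideal output. Condition on $v$ and on tables for which $\|T\|\le\mu/2$. Then $Y$ is a complex Gaussian vector whose centered part is circularly symmetric, with covariance

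$$
\mu^{-2}TT^*+(I-\mu^{-2}TT^*)=I.
$$

In the null case its mean is zero. In the planted case, (6) and (7) give

$$
\mathbb EY^{(k)}_{ij}=\sum_{\ell=1}^L(\Phi_\ell-\Phi_{\ell-1})\big(i,j,k;v_{I_\ell(i)},v_{I_\ell(j)}\big).
$$

The tuple $I_{\ell-1}(i)$ is a prefix of $I_\ell(i)$, so the sum telescopes. Since $K_L\ge k_{\max}$, it equals

$$
\frac{\lambda_k}{\sqrt n}\,e\big(k(\theta_i-\theta_j)\big),\qquad
\theta_i:=\vartheta_{i,L}(v_{I_L(i)})\bmod1.
$$

Before conditioning on the tables, these angles are independent and uniform for every $v$. Indeed, different nodes use independent tables, and each $\theta_i$ contains a uniform summand from $\xi_{i,0}$. The output can therefore be coupled to a sample of $P_\lambda$ except when $\|T\|>\mu/2$. Lemma 4 bounds the probability of this event. ∎

### A.6 Proof of Lemma 5

For (a), (b) and (d), discard the channels above $K$, and add noise so that the remaining ones have $\lambda_k=\lambda$.

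**(a)** Let $N=K\binom n2$, and consider $\sum(|Y^{(k)}_{ij}|^2-1)$. Under $Q$ it has mean $0$ and variance $N$. Under $P_\lambda$ it has mean $N\lambda^2/n$ and variance $N+2N\lambda^2/n$. Chebyshev's inequality separates the two laws when $\lambda^4K\to\infty$.

**(b) and (d)** Put $g(x)=K^{-1}\sum_{k=1}^K|e(kx)-1|^2$. Averaging the inequality

$$
|e(x)-1|^2\le2|e(kx)-1|^2+2|e((k-1)x)-1|^2
$$

over $k$ gives $|e(x)-1|^2\le4g(x)$.

Restrict (2) to a set of edges $\mathcal E$, and maximize it over the set $\Theta$ of assignments of its endpoints to the grid of spacing $1/(nK)$. Write $\Delta_{ij}=\theta_i-\theta_j-\phi_i+\phi_j$. At a fixed assignment, the objective is Gaussian with variance $K|\mathcal E|/2$ and mean

$$
\frac{\lambda K}{\sqrt n}\sum_{(i,j)\in\mathcal E}\Big(1-\frac{g(\Delta_{ij})}2\Big).
$$

The expected maximum of the centered terms is at most $\sqrt{K|\mathcal E|\log|\Theta|}$. Comparing the maximizer with the grid point nearest to the truth shows that it satisfies

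$$
\mathbb E\,\frac1{|\mathcal E|}\sum_{(i,j)\in\mathcal E}|e(\Delta_{ij})-1|^2
\lesssim n^{-2}+\sqrt{\frac{n\log|\Theta|}{\lambda^2K|\mathcal E|}}. \tag{12}
$$

When the right side tends to zero, comparing the maximum with $\lambda K|\mathcal E|/(2\sqrt n)$ also solves detection.

For (b), apply this separately to each edge $(1,j)$. Then $\log|\Theta|=O(\log n)$ and the search is efficient. The estimated offsets from node $1$ define $\hat z$ with

$$
\mathrm{Corr}(\hat z,z)\ge1-\frac1{2n}\sum_{j>1}|e(\Delta_{1j})-1|^2.
$$

For (d), take all edges, so that $\log|\Theta|=O(n\log n)$, and use the identity

$$
n^{-2}\sum_{i,j}|e(\Delta_{ij})-1|^2=2\big(1-\mathrm{Corr}(\hat z,z)^2\big).
$$

**(c)** Complete channel $1$ to a Hermitian matrix with zero diagonal. It equals $\lambda_1(zz^*-I)/\sqrt n+Z$, where $\mathbb E\|Z\|=O(\sqrt n)$. Comparing Rayleigh quotients shows that its leading eigenvector has $1-\mathrm{Corr}^2\le2\|Z\|/(\lambda_1\sqrt n)$.

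**(e)** Let $A=\sum_k\lambda_k^2<1$. Put $S_k=\sum_ie(k(\theta_i-\theta_i'))$, where $\theta'$ is an independent copy of $\theta$. Every $S_k$ is a sum of $n$ independent uniform phases, so the multinomial expansion gives $\mathbb E|S_k|^{2q}\le q!\,n^q$. The Gaussian second moment formula and convexity then yield

$$
\mathbb E_Q\Big(\frac{dP_\lambda}{dQ}\Big)^2
=\mathbb E\exp\Big(\sum_k\lambda_k^2\,\frac{|S_k|^2-n}{n}\Big)
\le\mathbb E\exp\big(A|S_1|^2/n\big)\le\frac1{1-A}.
$$

The total variation distance therefore tends to zero with $A$. ∎

### A.7 Proof of Lemma 6

Start with data from the modified profile. Pair each entry of channel $1$ with fresh noise and apply a suitable rotation. This produces two channels of frequency $1$ with independent noise, one at level $\lambda_1$ and one at level $n^{-1/3}$. Call the latter $Y'$.

Run the estimator without $Y'$, and normalize its output to a unit vector $u$. Given $u$ and $z$, the statistic

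$$
\operatorname{Re}\sum_{i<j}\bar u_iY'_{ij}u_j
$$

is Gaussian with variance at most $1$. Its mean is zero under pure noise, and equals $\frac12n^{-5/6}\big(n\,\mathrm{Corr}(u,z)^2-1\big)$ under the signal law. If $\mathbb E\,\mathrm{Corr}(u,z)$ does not tend to zero, comparing this statistic with $\log n$ gives a test whose advantage does not tend to zero. ∎

### A.8 Proofs of Theorem 2 and Corollary 1

We may assume $\beta\ge1$ in Theorem 2. An efficient test for a profile satisfying (4), composed with Algorithm 1, has the same advantage for the hypergraph problem up to $O(1/n)$. Since $m=n^{\Theta(1)}$ and $\kappa=o(m)$, Assumption 1 forces this advantage to vanish. The modified profile of Lemma 6 satisfies (4) with a smaller positive $\epsilon$, which proves the recovery statement.

For part 2, choose $K$ attaining $\Lambda$. Monotonicity gives $\lambda_1,\dots,\lambda_K\ge\lambda_*(K)\log n$. Apply Lemma 5(a) if $K\le n^2$, and Lemma 5(b) otherwise.

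In the corollary, $\sum_k\lambda_k^2\asymp\lambda^2K^{1-2\alpha}=K\lambda_K^2$. The first row thus follows from Lemma 5(d), Lemma 5(e) and Lemma 6. The second follows from Theorem 2, because

$$
\min_{k\le K}k^\alpha\lambda_*(k)=\min\big\{1,\ K^{\alpha-1/4},\ \sqrt n\,K^{\alpha-1/2}\big\}.
$$

If $\alpha\ge1/4$ or $\beta\ge2$, the middle term can be omitted. Lemma 5(b) and (c) then match the lower bound for recovery. ∎

### A.9 Proof of Theorem 3

Take $s=2$ and

$$
\kappa=\big\lceil\min\{n,\sqrt n\,K^{1/4}\}\big\rceil,\qquad m=\lceil\kappa\log n\rceil.
$$

Lemma 1 provides arrays $X_{(p,p')}$ with $\mu\gtrsim\log^{-2}n$. Assign the nodes to parts $p(i)\in[\kappa]$, with at most $\nu=\lceil n/\kappa\rceil$ nodes per part. Draw independent Haar elements $\xi_i(a)$ for $a\in[m]$, and define

$$
(TX)^\rho_{ij}=\lambda\sqrt{d_\rho/n}\sum_{a,b\in[m]}\rho\big(\xi_i(a)\xi_j(b)^{-1}\big)\,X_{(p(i),p(j))}(a,b).
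$$

The proof of Theorem 1 applies with $g_i=\xi_i(v_{p(i)})$, provided that $\|T\|\le\mu/2$ with high probability.

As in A.4, restrict to disjoint node sets $A$ and $B$ of size at most $\nu$. Let $c$ be the vector with component $\sqrt{d_\rho}\,I_{d_\rho}$ at each $(i,j,\rho)\in A\times B\times\Psi$, using the Frobenius inner product. Let $U_a$ multiply this component on the left by $\rho(\xi_i(a))$, and let $V_b$ multiply it on the right by $\rho(\xi_j(b))^*$. These unitaries commute, and the columns of the restricted map are $\lambda n^{-1/2}U_aV_bc$.

For $S=cc^*$ we have $\|S\|\le\nu^2K$. By Schur orthogonality, the entries of the matrices $\sqrt{d_\rho}\,\rho(g)$, for $\rho\in\Psi$, are orthonormal functions of mean zero. Hence every vector $y$ satisfies

$$
y^*(\mathcal PS)y=\sum_{i,\rho}\Big\|\sum_jy^\rho_{ij}\Big\|_{\mathrm F}^2\le\nu\|y\|^2,
$$

and the same bound holds for $\mathcal P'S$. For fixed $a$ and $b$, the elements $\xi_i(a)\xi_j(b)^{-1}$ are Haar distributed and pairwise independent over $(i,j)$. Thus $\mathcal P'\mathcal PS=I$.

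Lemma 2, a union bound, and the $O(\log n)$ row sets per block give

$$
\|T\|^2\lesssim\frac{\lambda^2}{n}\big(m^2+m\nu+\nu^2K\big)\log^5n
\lesssim\lambda^2\max\{\sqrt K,\ K/n\}\log^7n.
$$

If $\lambda\le\lambda_*(K)/\log^6n$, the right side is $O(\log^{-5}n)=o(\mu^2)$. This proves hardness.

Finally, each edge in (8) has $K$ coordinates and signal energy $K\lambda^2/n$. The calculation for Lemma 5(a) therefore gives the positive statement. ∎
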